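\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Av}[1]{\Big\langle\!\!\Big\langle #1\Big\rangle\!\!\Big\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf\underline{#1}:}\par\nopagebreak}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sinc}{sinc}
\begin{document}

\title{Spurious States of the Weighted Hebb Rule,\\ Two Overlaps at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean field free energy of a network storing finitely many unbiased
random patterns with arbitrary positive weights is studied at positive
temperature. An elementary proof is given of the stability thresholds
found numerically by Marzban and Viswanathan. No mixture of patterns,
symmetric or not, is a local minimum above $0.4597\ldots g_{\max}$,
where $g_{\max}$ is the largest weight. This is sharp when $g_{\max}$
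occurs at least three times. If it occurs at most twice and exceeds
$1.32$ times the next largest value $g_0$, all mixtures are lost at a
temperature strictly below $0.4597\ldots g_0$. The proof varies only two
overlaps at a time. It needs no secular equation and no list of the
solutions of the mean field equations.
\end{abstract}

\section{Introduction}

At low temperature the free energy of a Hebbian network has spurious
minima, which are mixtures of the stored patterns. Amit, Gutfreund and
Sompolinsky found that, for finitely many patterns, these disappear
above $T\approx0.46$ [1]. Marzban and Viswanathan gave each pattern its
own weight and reached three conclusions [2]. Mixtures are absent above
$0.46g_{\max}$. One or two patterns of weight $g_{\max}>1.32g_0$, added
to patterns of weight at most $g_0$, bring the threshold below $0.46g_0$.
Finally, if $g_{\min}/g_{\max}>0.589$, there are temperatures at which
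every pattern is stable and no mixture is.

The argument of ref.~[2] goes through the solutions family by family.
For asymmetric mixtures of three patterns, three mean field equations
and a cubic secular equation are solved numerically at sample weights.
Larger symmetric mixtures are referred to [1], and larger asymmetric ones
are not examined. A later numerical study with a few patterns also found
the threshold to be highest for equal weights [3]. Symmetric solutions
were treated rigorously in [4], and many asymmetric minima were
constructed at zero temperature in [5]. We know of no earlier proof of
the thresholds that covers all mixtures, even for equal weights.

Our simplification is that, in the variables $\cosh^2(m_\mu/T)$, the
interaction of two overlaps is an average of logarithms of quadratic
polynomials. One second derivative then gives a condition for stability
in which the weights do not appear.

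Section 2 sets out the model and the standard calculations of [1,2] for
one pattern and for the symmetric triple. Section 3 derives the
condition on a pair, which settles all mixtures of two or three patterns
for all weights; this replaces the secular equation and its numerical
solution. Section 4 treats arbitrary mixtures, and section 5 collects
the results as a theorem. The decimal constants used are roots, values
or integrals of explicit functions of one variable.

\section{The weighted Hebb rule}

The couplings are $J_{ij}=N^{-1}\sum_{\mu=1}^p
g_\mu\sigma_i^\mu\sigma_j^\mu$ with $g_\mu>0$. The object of study is the
free energy obtained in [1,2] for fixed $p$ and $N\to\infty$,
\[
f=\sum_\mu\frac{m_\mu^2}{2g_\mu}-T\av{\log2\cosh(m\cdot\sigma/T)},
\]
where $\av{\cdot}$ averages over independent fair signs $\sigma^\mu$. Put
$x_\mu=m_\mu/T$, $t_\mu=T/g_\mu$ and $h=\sech^2$. Up to a constant,
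$f/T=\frac12\sum t_\mu x_\mu^2-\av{\log\cosh x\cdot\sigma}$. The mean
field equations and the stability matrix are
\begin{equation}\label{mfe}
t_\mu x_\mu=\av{\sigma^\mu\tanh x\cdot\sigma},\qquad
H_{\mu\nu}=t_\mu\delta_{\mu\nu}-\av{\sigma^\mu\sigma^\nu h(x\cdot\sigma)}.
\end{equation}
A solution is {\sl stable} if $H$ is positive semidefinite, so every
local minimum is stable. It is a {\sl Mattis state} if it has one
non-zero component, and {\sl spurious} if it has more. By symmetry we
take all $x_\mu\ge0$. Stability implies
$t_\mu\ge\bar h:=\av{h(x\cdot\sigma)}$ for every $\mu$.

Let $K(x)=\sinh2x/(2x)=\int_0^1\cosh(2xv)\,dv$. We shall often use
\begin{equation}\label{add}
\frac{\tanh(u+r)+\tanh(u-r)}{2u}=\frac{K(u)}{\cosh(u+r)\cosh(u-r)}
=\frac{K(u)}{\cosh^2u+\sinh^2r}.
\end{equation}
Also $K'(x)=2K(x)L(2x)$, where $L(u)=\coth u-1/u$ is the Langevin
function, which is increasing and concave for $u\ge0$, with $L(0)=0$.

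\head{Mattis states}
The state of pattern $\mu$ exists for $T<g_\mu$. Its amplitude solves
$t_\mu=\tanh x/x=K(x)h(x)$ and decreases with $T$. The matrix $H$ is
diagonal, with least entry $h(x)[K(x)g_\mu/g_{\max}-1]$. The state is
therefore a strict local minimum below
\begin{equation}\label{mattis}
T_\mu=g_{\max}\,h\big(K^{-1}(g_{\max}/g_\mu)\big),
\end{equation}
and is unstable or absent above $T_\mu$.

\head{Symmetric triples}
On three patterns of equal weight $g$, the state $(x,x,x,0,\ldots,0)$
solves (\ref{mfe}) when
\[
\frac Tg=\tau(x):=\frac{\tanh x+\tanh3x}{4x}
=\frac{K(2x)}{\cosh^22x+\sinh^2x}=\frac{K(2x)\,h(x)}{2\cosh2x-1}.
\]
The function $\tau$ decreases from 1 to 0. Here
$\bar h=[3h(x)+h(3x)]/4$, and the eigenvalues of $H$ are
\begin{equation}\label{eig}
\tau-h(x)\ \text{(twice)},\qquad \tau-\tfrac14[h(x)+3h(3x)],\qquad
t_\nu-\bar h\quad(\nu>3).
\end{equation}
In the Taylor series of $2\cosh2x-1-K(2x)$ the $x^2$ term is positive and
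all later terms are negative. This function thus changes sign once, at
a point $x_*$, and $\tau>h$ exactly when $x>x_*$. We call the state with
$x=x_*$ the {\sl marginal triple}. Its constants are
\[
x_*\approx0.93949,\quad t_*=\tau(x_*)=h(x_*)\approx0.45979,\quad
\gamma_*=t_*/\bar h\approx1.3198 .
\]

\section{Stability}

Take any two non-zero components of a solution, labelled so that
$x_1\ge x_2$. Write $R=\sum_{\mu>2}x_\mu\sigma^\mu$, $z=\sinh^2R$, and
\begin{gather*}
a=x_1+x_2,\quad b=x_1-x_2,\quad A=\cosh^2a,\quad B=\cosh^2b,\\
c_i=\cosh^2x_i,\quad C_i=\cosh2x_i,\quad P=c_1+c_2-1=\tfrac12(C_1+C_2).
\end{gather*}
The product of the four numbers $\cosh(R\pm x_1\pm x_2)$ is
\[
\Delta=(z+A)(z+B)=(P-z)^2+4c_1c_2z ,
\]
so $\av{\log\cosh x\cdot\sigma}=\frac14\av{\log\Delta}$. Since
$d(x_i^2/2)/dc_i=1/(2K(x_i))$, the mean field equations read
\begin{equation}\label{pair}
t_1=K(x_1)\Av{\frac{P+C_2z}{\Delta}},\qquad
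t_2=K(x_2)\Av{\frac{P+C_1z}{\Delta}}.
\end{equation}
By (\ref{mfe}) and (\ref{add}) they can also be written
\begin{equation}\label{psi}
t_1x_1+t_2x_2=a\psi(a),\quad t_1x_1-t_2x_2=b\psi(b),\quad
\psi(u)=\Av{\frac{K(u)}{z+\cosh^2u}}.
\end{equation}
Let $\bar z=\av{z/\Delta}/\av{1/\Delta}$ be the mean of $z$ with weight
$1/\Delta$. Define
\[
e(x)=\frac{d\log K(x)}{d\log\cosh2x}=L(2x)\coth2x
=1-2\int_0^1\frac{\sinh^22xv}{\sinh^22x}\,dv,
\]
\[
Y(x)=\frac{e(x)}{1-e(x)}=\frac{\sinh^22x}{K(2x)-1}-1 .
\]
The integral shows that $e$ increases from $1/3$, so $Y$ increases from
$1/2$. By the definition of $x_*$, we have $Y(x)>\sinh^2x$, that is
$e(x)>\tanh^2x$, for $x<x_*$, with equality at $x_*$.

\noindent{\bf Lemma 1.} {\sl In a stable state,
$\bar z\ge Y(\min(x_2,x_*))>1/2$.}

\noindent{\sl Proof.} Move along $(c_1+\epsilon,c_2-\epsilon)$, which
keeps $P$ fixed. Then $\Delta'=4z(c_2-c_1)$ and $\Delta''=-8z$, while
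$(x_i^2/2)''=-e(x_i)/(K(x_i)C_i)$. Insert these in $f''\ge0$, and use
(\ref{pair}), $\Delta\ge4c_1c_2z$ and $e(x_1)\ge e(x_2)$:
\[
\Big(2+\frac{(c_1-c_2)^2}{c_1c_2}\Big)\bar z\ \ge\
e(x_2)\Big(\frac{P+C_2\bar z}{C_1}+\frac{P+C_1\bar z}{C_2}\Big).
\]
Put $\delta=(C_1-C_2)^2/(2C_1C_2)$. As $C_i/c_i=1+\tanh^2x_i\le2$, we have
$(c_1-c_2)^2/(c_1c_2)\le\delta(1+\tanh^2x_2)$. Hence
\[
2\big[\bar z-e(x_2)(1+\bar z)\big]
+\delta\big[(1+\tanh^2x_2)\bar z-e(x_2)(1+2\bar z)\big]\ge0 ,
\]
and one of the brackets is non-negative. If it is the first, then
$\bar z\ge Y(x_2)$. For the second, note that
$e(x)/(1+\tanh^2x)=[1+e(x/2)]/4$ is increasing. With $y=\min(x_2,x_*)$,
\[
\frac{\bar z}{1+2\bar z}\ge\frac{e(y)}{1+\tanh^2y}\ge\frac{e(y)}{1+e(y)},
\]
which says $\bar z\ge Y(y)$. \hfill$\square$

\noindent{\bf Corollary 2.} {\sl A stable spurious state has at least
three non-zero components. If it has exactly three, each has
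$t_j\le t_*$, with equality only for the marginal triple.}

\noindent{\sl Proof.} With two components, $\bar z=0$. With three,
$x_1\ge x_2\ge x_3$, we have $\bar z=\sinh^2x_3$, so Lemma 1 forces
$x_3\ge x_*$. Since (\ref{add}) decreases with $|r|$, the mean field
equations give
\[
4t_jx_j\le2\tanh x_j+\tanh(x_j-2x_*)+\tanh(x_j+2x_*).
\]
The right side equals $4t_*x_j$ at $x_j=x_*$. Its derivative is at most
$0.92+0.58+0.02$ on $[x_*,1.1]$ and $0.72+1+0.02$ beyond, both less than
$4t_*$. So $t_j\le t_*$, and equality requires all three components to
equal $x_*$. \hfill$\square$

\section{Critical temperatures}

We now allow any number of components.

\noindent{\bf Proposition 3.} {\sl A stable spurious state whose non-zero
components all have $t_\mu\ge t_*$ is a marginal triple.}

\noindent{\sl Proof.} Order the components as $x_1\ge x_2\ge\cdots$ and
apply section 3 to the first two. Put
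\[
Z(u)=K(u)/t_*-\cosh^2u,\qquad
Z'(u)=\Big[\frac{L(2u)}{ut_*}-1\Big]\sinh2u .
\]
The bracket decreases, so $Z$ rises until $u=1.42\ldots$ and then falls.
Its maximum is below $1.74<\sinh^21.1$, and $Z(2x_*)=\sinh^2x_*$.

With $r=\sum_{\mu>1}x_\mu\sigma^\mu$, equations (\ref{mfe}) and
(\ref{add}) give
\[
t_*\av{r^2}\le\sum_{\mu>1}t_\mu x_\mu^2
=\Av{\frac{r^2K(r)}{\cosh^2r+\sinh^2x_1}}.
\]
Thus $\sinh^2x_1\le Z(|r|)$ for some $r$, and $x_1<1.1$.

Let $V$ be the variance of $z$ with weight $1/\Delta$. Then
\[
\psi(a)=\frac{K(a)(\bar z+B)}{(\bar z+A)(\bar z+B)+V}.
\]
By (\ref{psi}) we have $\psi(a)\ge t_*$, which means
\begin{equation}\label{var}
V\le(Z(a)-\bar z)(\bar z+B).
\end{equation}
There are three cases.

\head{$x_2\ge x_*$}
Lemma 1 gives $\bar z\ge\sinh^2x_*\ge Z(a)$. By (\ref{var}) both are
equalities and $V=0$. So $x_1=x_2=x_*$, and $|R|$ is the constant $x_*$,
which forces $R$ to have one term. This is the marginal triple.

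\head{$x_2<x_*$ and $x_3\ge2/3$}
Here the third pattern makes $V$ too large. Write $s=x_3$, $C=\cosh2s$
and $\xi=z-\sinh^2s$. Take $D=8.3$ if $s\le0.72$, and $D=10.6$ otherwise.
Then $\Delta=(\xi+A')(\xi+B')$, where $a\ge2s$ and $b<1.1-2/3$ give
\[
A'\ge C^2+\tfrac12(C-1),\qquad \tfrac12(C+1)\le B'\le\tfrac12C+0.7 .
\]
We claim that $F(\xi)=\xi(\xi-D)/\Delta$ has non-negative average over
$\sigma^3$ alone. Fix $r=|R-s\sigma^3|$, and put $u=\sinh^2r$ and
$\eta=u-\sinh^22s$. The two values $\xi_\pm=\sinh r\sinh(r\pm2s)$ have
sum $2Cu$ and product $u\eta$. On clearing denominators,
$F(\xi_+)+F(\xi_-)$ becomes $2uQ$, with
\[
Q=u\eta(\eta-DC)+(A'+B')\,\eta(Cu-D)+A'B'(2C^2u-\eta-DC).
\]
The ratio $\Delta(\xi_-)/\Delta(\xi_+)$ increases with $A'$ and $B'$.
If $\eta\ge0$, then $\xi_+\ge2C(C^2-1)>D$ and $F(\xi_+)>0$, so it suffices
to take the least $A'$ and $B'$. Then
\begin{align*}
Q={}&\eta^3+(C^3+2C^2-1-DC)\eta^2\\
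&+\big[2C^5+\tfrac52C^4-\tfrac32C^3-\tfrac94C^2+\tfrac14-D(C^3+C^2)\big]\eta\\
&+\tfrac14C(2C-1)(C+1)^2(2C^3-2C-D).
\end{align*}
If $\eta<0$, then $F(\xi_-)\ge0$, so it suffices to take the greatest $B'$
and let $A'\to\infty$. Then $Q/A'$ tends to
\[
Cu^2+(1.4C^2+0.5C-0.7-D)u+(0.5C+0.7)(C^2-1)+D(0.5C^2-0.7C-1).
\]
All coefficients of both polynomials are non-decreasing in $C\ge2$. We
may therefore bound them below, for $\eta\ge0$ and $u\ge0$, as follows.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
$D$ & $C\ge$ & cubic & quadratic\\ \hline
8.3 & 2 & $\eta^3-1.6\eta^2-16.35\eta+49.95$ & $2u^2-2.4u+1.78$\\ \hline
10.6 & 2.22 & $\eta^3-3.8\eta^2-27\eta+135$ & $2.22u^2-3.3u+6.1$\\ \hline
\end{tabular}
\end{center}
The cubics exceed 13 for $\eta\ge0$, and the quadratics have no real
root. This proves the claim. It gives $V\ge y(D-y)$ with
$y=\bar z-\sinh^2s$, so by (\ref{var})
\begin{equation}\label{aff}
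y(D-y)-(Z(a)-\bar z)(\bar z+B)\le0 .
\end{equation}
The left side is affine in $\bar z$, with slope $D+2\sinh^2s+B-Z(a)>0$.
So (\ref{aff}) persists when $\bar z$ is replaced by a lower bound.

If $s\le0.72$, replace $\bar z$ by $0.848<Y(2/3)$. Then $0.233<y<0.848$,
and the left side exceeds $0.233\cdot8.067-0.892\cdot2.048>0$, a
contradiction.

If $s>0.72$, replace $\bar z$ by $Y(s)<1.175$. Then $y>0$, $B<1.152$ and
$Z(a)\le Z(2s)$. We show below that
\begin{equation}\label{tan}
Z(2s)-Y(s)\le4.3\,y .
\end{equation}
The left side of (\ref{aff}) is then at least
$y(10.6+0.614-5.3\cdot1.175-4.3\cdot1.152)>0$, again a contradiction.

To prove (\ref{tan}), write $k=K(2s)$ and $\tau=\tau(s)$. The definitions
give $Z(2s)-\sinh^2s=k(1/t_*-1/\tau)$ and $(k-1)y=k(1/\tau-\cosh^2s)$.
Hence (\ref{tan}) is equivalent to
\[
(k+4.3)(1/t_*-1/\tau)\le5.3(\cosh^2x_*-\cosh^2s).
\]
With $d=x_*-s$, the right side is at least $5.3\,d\sinh(x_*+s)$. Bounding
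the concave function $\tanh s+\tanh3s$ by its tangent at $x_*$ gives
$1/t_*-1/\tau\le1.683d/(1-0.291d)$. Finally,
\[
\frac{1.683\,[K(2s)+4.3]}{(1-0.291d)\sinh(x_*+s)}
\]
is log-convex in $s$ and is below $5.27$ at both $s=0.72$ and $s=x_*$.
This proves (\ref{tan}).

\head{$x_2<x_*$ and $x_3<2/3$}
Here we show $t_2<0.42$, contrary to hypothesis. We use the classical
transform
\[
h(u)=\int_0^\infty w(k)\cos ku\,dk,\qquad w(k)=\frac{k}{\sinh(\pi k/2)}.
\]
Put $W(k)=\int_k^\infty w$, $\chi(k)=\prod_{\mu>2}\cos kx_\mu$,
$\theta_i=kx_i$ and $s_i=\sinc\theta_i=\sin\theta_i/\theta_i$. By
(\ref{mfe}), $t_2=\int_0^\infty w\chi s_2\cos\theta_1$. The quadratic form
$H$ at the vector $(1/x_1,-1/x_2,0,\ldots)$ equals
$-\int_0^\infty w\chi G$, where
\[
G=2k^2s_1s_2-\frac{(s_1-\cos\theta_1)\cos\theta_2}{x_1^2}
-\frac{(s_2-\cos\theta_2)\cos\theta_1}{x_2^2}.
\]
We need three bounds on $G$, in which we use $|\sinc\theta|<0.218$ for
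$\theta\ge\pi$.

(a) {\sl If $\theta_1<\pi$, then $G\ge\frac43k^2s_1s_2$.} Put
$\alpha_i=1-\theta_i\cot\theta_i=\sum_{n\ge1}2\theta_i^2/(n^2\pi^2-\theta_i^2)$
and $\nu_i=3\alpha_i/\theta_i^2$. The series gives
$1\le\nu_i\le1+\alpha_i$. Therefore
\[
\frac{G}{k^2s_1s_2}=2-\frac{(1-\alpha_2)\nu_1+(1-\alpha_1)\nu_2}{3}\ge\frac43 .
\]

(b) {\sl If $\theta_1\ge\pi$ and $\theta_2\le\pi/2$, then $G\ge-0.6k^2$.}
Indeed $s_2$, $\cos\theta_2$ and $3(s_2-\cos\theta_2)/\theta_2^2$ lie in
$[0,1]$. So $-G/k^2\le0.436+\pi^{-2}$ when $\theta_1\le3\pi/2$. For larger
$\theta_1$, Cauchy--Schwarz gives
$-G/k^2\le(4\theta_1^{-2}+1/9)^{1/2}+\theta_1^{-2}(1+\theta_1^{-2})^{1/2}<0.6$.

(c) {\sl If $\theta_2\ge\pi/2$, then $|G|\le2.5/x_2^2$.} Collect the terms
in $\sin\theta_1$ and $\cos\theta_1$, and use $x_1\ge x_2$. Cauchy--Schwarz
gives $x_2^4G^2\le4+\theta_2^{-2}+8|\sinc2\theta_2|<6.25$.

Now set
\[
\kappa_0=\frac{3\pi}4,\quad\kappa=\max\Big(\kappa_0,\frac{\pi}{2x_2}\Big),
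\quad\rho=\frac{2\kappa x_2}{\pi}\ge1,\quad
M=s_2\cos\theta_1-\tfrac92\rho^2G .
\]
Stability implies $t_2\le\int_0^\infty wM\chi$. By (c),
$|M|\le\Lambda(\kappa):=2/\pi+45\kappa^2/\pi^2$ for $k\ge\kappa$. Since
$\kappa x_\mu\le\pi/2$ for $\mu>2$, the function $\chi$ is non-negative and
decreasing on $[0,\kappa]$. For the same reason, factor by factor,
\[
|\chi(2\kappa-k)|\le\chi(k)\qquad(0\le k\le\kappa).
\]
Use this on $[\kappa,2\kappa]$, and $|\chi|\le1$ beyond. The result is
\[
t_2\le J(0)+\int_0^\kappa J'\chi,\qquad
J(\ell):=\int_0^\ell wM+\Lambda(\kappa)W(2\kappa-\ell).
\]
By the second mean value theorem, $t_2\le J(\ell)$ for some
$\ell\in[0,\kappa]$.

We next remove the parameters from $J$. By (a),
$M\le s_1s_2(1-6\rho^2k^2)$ whenever $\theta_1<\pi$, and in particular for
$k\le2.85$. On $[0,\kappa_0]$ this gives
\[
M\le M_0:=\begin{cases}1-6k^2,&6k^2\le1,\\
(1-6k^2)\sinc(1.1k)\sinc(2k/3),&6k^2>1.\end{cases}
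\]
Here we used $\rho^2s_2\ge\sinc(2k/3)$. This is clear if $x_2\le2/3$.
Otherwise $\rho=3x_2/2$ and $\theta_2<2.22$, and it holds because
$u\sin u$ increases on $[0,\pi/2]$ and is at least $\pi/2$ on
$[\pi/2,2.22]$. Further, $(\log w)'=-\frac\pi2L(\pi k/2)$, so $w$ is
log-concave and $w/W$ increases. At $\kappa_0$ this ratio exceeds
$1.2>2/\kappa_0$. Hence $\Lambda(\kappa)W(\kappa)$, $\kappa^2W(\kappa)$
and, for $\ell\le\kappa_0$, $\Lambda(\kappa)W(2\kappa-\ell)$ all decrease
in $\kappa\ge\kappa_0$.

For $\ell\le\kappa_0$ we thus have
\[
J(\ell)\le J_0(\ell):=\int_0^\ell wM_0+25.95\,W(2\kappa_0-\ell).
\]
The values needed are
\[
\int_0^{\kappa_0}wM_0<-2.27,\qquad W(\kappa_0)<0.0942,\qquad
W(2\kappa_0-0.6)<0.0095 .
\]
For $\ell\le0.6$, the bound $w\le2/\pi$ gives
$J_0<0.1733+25.95\cdot0.0095<0.42$. On $[0.6,\kappa_0]$, $J_0'(k)$ is
negative exactly where $-M_0(k)w(k)/w(2\kappa_0-k)>25.95$. This ratio
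exceeds 44 at $k=0.6$. It is log-concave, because $-M_0$ is log-concave
there and $(\log w)''$ increases. So on this interval $J_0$ is greatest
at an endpoint, and $J_0(\kappa_0)<-2.27+2.45$.

If $\ell>\kappa_0$, then $\rho=1$. We have $M\le0$ on $[\kappa_0,2.85]$,
and $M\le1+2.7k^2$ up to $\kappa$ by (a) and (b). For $\kappa\le2.85$ this
gives $J(\ell)<-2.27+2.45$. For $\kappa>2.85$, use
$\Lambda(\kappa)\le(1+2.7\kappa^2)+1.86\kappa^2$ to get
\begin{align*}
J(\ell)&\le-2.27+\int_{2.85}^\infty(1+2.7k^2)w\,dk+1.86\cdot2.85^2\,W(2.85)\\
&<-2.27+1.90+0.77 .
\end{align*}
In every case $t_2<0.42$. This completes the proof. \hfill$\square$

We turn to the effect of one or two heavier patterns.

\noindent{\bf Proposition 4.} {\sl Suppose $g_{\max}$ occurs at most twice
and all other weights are at most $g_0<g_{\max}/\gamma_*$. Then there is
no stable spurious state at any $T\ge t_*g_0$.}

\noindent{\sl Proof.} Suppose there is one. Call a pattern heavy if its
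weight is $g_{\max}$, and light otherwise. For $i$ heavy and $j$ light,
\begin{equation}\label{light}
t_j\ge t_*,\qquad t_j>\gamma_*t_i\ge\gamma_*\bar h .
\end{equation}
Any three patterns include a light one, so (\ref{light}) excludes the
marginal triple. By Corollary 2 there are at least four non-zero
components, and hence two light ones, $x_j\le x_l$. By Proposition 3 there
is also a heavy one, $x_i$.

We first bound their sizes. By (\ref{add}) and the arithmetic--geometric
mean inequality, $t_j\le K(x_j)\bar h$. So $K(x_j)>\gamma_*$, which gives
$x_j>0.66$. For $a=x_j+x_l$, equation (\ref{psi}) gives
\[
2t_*a\le\phi(a+x_i)+\phi(a-x_i),\qquad \phi(u)=\av{\tanh(u+r)},
\]
where $r$ is the sum of $x_\mu\sigma^\mu$ over $\mu\ne i,j,l$. By
(\ref{add}), $\phi$ is odd and $0\le\phi(u)\le\tanh u$ for $u\ge0$. Hence
$x_j\le1/(2t_*)<1.1$. Also $x_i\le a$, since $2t_*a>1$. We may thus
replace $\phi$ by $\tanh$, which gives $\sinh^2x_i\le Z(a)$ and $x_i<1.1$.

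Now apply section 3 to the pair $i,j$. If $x_i\le x_j$, then (\ref{pair})
and $\bar z\ge1/2$ give
\[
\frac{t_j}{t_i}\le\frac{K(x_j)}{K(x_i)}\cdot\frac{C_j+2C_i}{C_i+2C_j}.
\]
The logarithm of the last fraction has derivatives of modulus at most
$1/3$ in $\log C_i$ and $\log C_j$, whereas $e\ge1/3$. The bound is thus
greatest at $x_i=0$, $x_j=1.1$. There it is below $1.313<\gamma_*$,
contradicting (\ref{light}).

If $x_i>x_j$, put $a=x_i+x_j$ and $b=x_i-x_j$. By Cauchy--Schwarz,
\[
\frac{K(a)}{z+A}-\frac{K(b)}{z+B}\le
\frac{\big(\sqrt{K(a)}-\sqrt{K(b)}\big)^2}{A-B}.
\]
Now $\sqrt{K(u)}$ is the geometric mean of $\cosh u$ and
$\int_0^1\cosh(uv)\,dv$. Both are concave functions of $\cosh u$, so
$\sqrt K$ is too, and its initial slope is $2/3$. The right side is
therefore at most
$\frac49(\cosh a-\cosh b)^2/(A-B)=\frac49\tanh x_i\tanh x_j$. By
(\ref{psi}),
\[
t_j-t_i=\frac{x_i^2-x_j^2}{2x_ix_j}\,[\psi(a)-\psi(b)]
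\le\frac29(x_i^2-x_j^2)\frac{\tanh x_i}{x_i}\frac{\tanh x_j}{x_j}<0.110,
\]
the bound being greatest at $x_i=1.1$, $x_j=0.66$. But (\ref{light})
requires $t_j-t_i>t_*(1-1/\gamma_*)>0.111$. \hfill$\square$

\section{Conclusion}

Let $T_c$ be the supremum of the temperatures at which $f$ has a stable
spurious state, or zero if there are none. The two concluding statements
of ref.~[2] hold in the following form.

\noindent{\bf Theorem.} {\sl Let $p$ be finite and all weights positive.}

{\sl (1) Always $T_c\le t_*g_{\max}<0.46g_{\max}$. If $g_{\max}$ occurs at
least three times, spurious local minima exist at every
$0<T<t_*g_{\max}$. If it occurs at most twice, all other weights are at
most $g_0$, and $g_{\max}>\gamma_*g_0$ (in particular if
$g_{\max}>1.32g_0$), then}
\[
T_c<t_*g_0\qquad\text{and}\qquad T_c\le g_0/K^{-1}(g_{\max}/g_0).
\]

{\sl (2) If $g_{\min}/g_{\max}>1/K(x_*)=0.5877\ldots$ (in particular if
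this ratio exceeds $0.589$), the interval
$t_*g_{\max}<T<\min_\mu T_\mu$ is non-empty. In it the local minima of $f$
are exactly the $2p$ Mattis states, counted with both signs.}

\noindent{\sl Proof.} For $T>t_*g_{\max}$ every $t_\mu$ exceeds $t_*$, so
Proposition 3 excludes stable spurious states. For $T<t_*g_{\max}$, a
symmetric triple on patterns of weight $g_{\max}$ has $x>x_*$, and all
its eigenvalues (\ref{eig}) are positive.

In the last case of (1), Proposition 4 gives $T_c\le t_*g_0$. If equality
held, stable spurious states would accumulate at a stable state at
$T=t_*g_0$, since $x_\mu\le1/t_\mu$. By Lemma 1, the components after the
two largest have sum at least $\operatorname{arsinh}\sqrt{1/2}$. The limit
would thus be spurious, contrary to Proposition 4. For the second bound,
any stable spurious state has a light component $x_j>0$. It satisfies
$K(x_j)\ge t_j/\bar h\ge g_{\max}/g_0$ and $T/g_0\le t_j\le1/x_j$.

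For (2), equation (\ref{mattis}) shows that $T_\mu>t_*g_{\max}$ exactly
when $g_{\max}/g_\mu<K(x_*)$. The origin is unstable for $T<g_{\max}$, and
part (1) excludes all remaining states. \hfill$\square$

The constant $\gamma_*$ cannot be reduced. If $g_0$ occurs three times
and $g_{\max}<\gamma_*g_0$, then by (\ref{eig}) the corresponding triple
is still a local minimum just below $t_*g_0$. For larger $g_{\max}$, the
temperatures tabulated in [2] for this triple are those at which the last
eigenvalue in (\ref{eig}) vanishes. They are lower bounds for $T_c$, and
we do not claim that they equal it. The theorem does show that
$T_c/g_0\to0$ as $g_{\max}/g_0\to\infty$.

We have taken $g_0$ to bound all weights other than $g_{\max}$, as in the
general statement in section 4 of ref.~[2]. The conclusion of that paper
describes $g_0$ as the largest weight occurring at least three times.
The two descriptions agree when no weight lies between $g_0$ and
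$g_{\max}$, and some such condition is necessary. For the weights
$(2,2-\epsilon,2-2\epsilon,1,1,1)$ at $T=0.8$, the triple that is a
non-degenerate minimum at $\epsilon=0$ persists for small $\epsilon>0$.

\end{document}
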